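# Consistency of Node Pair Sampling by a Sum of Squares

Claude

*Autonomous unpublished manuscript*

The neighborhood random walk (NRW) of Wang, Zhao, Lui, Towsley, and Guan estimates statistics of the node pairs that have a common neighbor in a large graph. Their main theorem says that the estimator converges almost surely to the true value on every finite, connected, non-bipartite simple graph. Their proof quotes the ergodic theorem for Markov chains and then applies a second law of large numbers to orient the pairs. We give a self-contained proof that needs neither. It follows one sum of squares, which measures how unevenly the walk has used the two-edge paths through each edge. A one-step calculation bounds its expectation by $3n$ after $n$ steps, and consistency follows from connectivity. The proof applies to every finite connected simple graph with at least two edges, bipartite or not.

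Additional Key Words and Phrases: graph sampling, random walks, node pairs, potential function

## 1. INTRODUCTION

To detect homophily in a social network, one asks whether users with a mutual friend are more alike than arbitrary users. There are too many such pairs to list, and often the network can only be crawled. Wang et al. [2014] designed NRW for this setting. The walk moves from edge to adjacent edge and outputs the two outer nodes of each move. Each output is weighted by the reciprocal of its number of common neighbors.

The main result of that paper, Theorem 4.4, is the strong consistency of the resulting estimator. Its difficulty lies in showing that the dependent samples become evenly spread. The original proof takes this from a quoted ergodic theorem for the edges crossed by a random walk (Lemma 8.2 there). We prove it directly. Our contributions are as follows.

1) We prove their Theorem 4.4 for every initial edge and every pair property, symmetric or not, on any finite connected simple graph with at least two edges (Theorem 1). The proof consists of Lemmas 1 and 2 and Section A.1. It uses no stationary distribution, return times, Poisson equation, or previously established law of large numbers.

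2) For the same graphs, we recover the stationary distribution of NRW, their Theorem 4.3, as a by-product (Theorem 2). We also condense the proof of their error bound for independent samples, Theorem 3.1, and slightly improve its constant (Theorem 3).

We do not treat their ordinary random walk estimators or their Metropolis-Hastings and non-backtracking variants.

Section 2 fixes notation. Sections 3 and 4 state the results for random walk sampling and independent sampling. Section 5 compares our argument with earlier ones, and Section 6 concludes. All proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Throughout, $G=(V,E)$ is a finite connected simple graph with at least two edges. This includes every finite connected non-bipartite simple graph. Write $d_x$ for the degree of $x$ and $m(u,v)$ for the number of common neighbors of $u$ and $v$. Node pairs $[u,v]$ are ordered. The population of interest is

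$$\mathbf S^{(2)}=\{[u,v]: u\ne v,\ m(u,v)\ge 1\}.$$

Let $F$ be any function on $\mathbf S^{(2)}$, with values $a_1,\dots,a_K$. We wish to estimate

$$\omega_k^{(2)}=\frac{|A_k|}{|\mathbf S^{(2)}|},\qquad\text{where } A_k=\{[u,v]\in\mathbf S^{(2)}:F(u,v)=a_k\}.$$

Given samples $[u_i,v_i]$, $1\le i\le n$, the estimator of Wang et al. is

$$\hat\omega_{k,n}=\frac{\sum_{i=1}^n \mathbf 1([u_i,v_i]\in A_k)/m(u_i,v_i)}{\sum_{i=1}^n 1/m(u_i,v_i)}. \tag{1}$$

A *wedge* is an ordered triple $(u,x,v)$ in which $u$ and $v$ are distinct neighbors of $x$. Its *edges* are $\{u,x\}$ and $\{x,v\}$, and its *ends* form the pair $[u,v]$. There are $M=\sum_x d_x(d_x-1)$ wedges, and exactly $m(u,v)$ of them have ends $[u,v]$.

Let $W_e$ be the set of wedges containing the edge $e=\{x,y\}$. Each edge adjacent to $e$ forms two wedges with $e$, one in each orientation. Hence

$$|W_e|=2(d_x+d_y-2)\ge 2.$$

## 3. NODE PAIR SAMPLING BY NRW

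NRW starts at an arbitrary edge $e_0$. From $e_n$ it moves to a uniformly chosen adjacent edge $e_{n+1}$. It outputs the two nodes not shared by these edges, in an order decided by a fair coin. Choosing an adjacent edge and an order is the same as choosing a wedge, so one step can be described as follows.

> Given the past, choose $w_{n+1}$ uniformly from $W_{e_n}$. Output its ends $[u_{n+1},v_{n+1}]$, and let $e_{n+1}$ be its other edge.

With this description the coin needs no separate treatment.

**THEOREM 1.** *Let $G$ be a finite connected simple graph with at least two edges, and let the samples come from NRW with any initial edge. Then, almost surely, $\hat\omega_{k,n}\to\omega_k^{(2)}$ as $n\to\infty$ for every $k$.*

To prove this, let $c_n(w)$ be the number of occurrences of $w$ among $w_1,\dots,w_n$, and define

$$\mu_n(e)=\frac1{|W_e|}\sum_{w\in W_e}c_n(w),\qquad Q_n=\sum_{e\in E}\ \sum_{w\in W_e}\bigl(c_n(w)-\mu_n(e)\bigr)^2 .$$

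A step changes $Q_n$ at the edge being left and at the edge being entered. The linear term at the first edge has mean zero, because the choice is uniform. The linear term at the second differs from it by a quantity that telescopes along the walk, up to a bounded error per step. Thus $\mathrm E[Q_n]$ grows at most linearly, while a persistent imbalance among the counts would make $Q_n$ grow quadratically.

The same counts determine where the walk spends its time.

**THEOREM 2.** *Under the assumptions of Theorem 1, the unique stationary distribution of NRW is $\pi(\{x,y\})=(d_x+d_y-2)/M$. The fraction of time spent at an edge $e$ converges almost surely to $\pi(e)$.*

*Remark.* The proof of Theorem 1 uses the uniform choice only through the inequality

$$\mathrm E[c_n(w_{n+1})\mid\text{past}]\le\mu_n(e_n).$$

Theorem 1 therefore holds for every rule for choosing $w_{n+1}\in W_{e_n}$ that satisfies this inequality, even if the rule depends on the whole history. One example is to choose a least used wedge in $W_{e_n}$.

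## 4. NODE PAIR SAMPLING BY INDEPENDENT DRAWS

When the whole graph is available, one can draw a node $x$ with probability $d_x(d_x-1)/M$ and then a uniform ordered pair of distinct neighbors of $x$. This produces a uniform wedge, so $[u,v]$ appears with probability $m(u,v)/M$. Put $\bar m=M/|\mathbf S^{(2)}|$.

**THEOREM 3.** *Suppose the samples are drawn independently in this way and $\omega_k^{(2)}>0$. Then $\hat\omega_{k,n}\to\omega_k^{(2)}$ almost surely, and for $0<\epsilon<1$,*

$$P\left(\bigl|\hat\omega_{k,n}-\omega_k^{(2)}\bigr|\le\frac{\sqrt2\,\epsilon\,\omega_k^{(2)}}{1-\epsilon}\right)\ge 1-\frac1{n\epsilon^2}\left(\frac{\bar m}{\omega_k^{(2)}}+\bar m-2\right).$$

Theorem 3.1 of Wang et al. [2014] has $2$ in place of $\sqrt2$. Our proof is a compressed form of theirs.

Their statement also calls the estimator unbiased. This must be read asymptotically, as in their proof. For example, let $G$ be $K_4$ with one edge removed, and let $F=m$. Four of the twelve ordered pairs have $m=2$, so the true fraction is $1/3$. These pairs account for eight of the sixteen wedges, so the estimate from one sample has mean $1/2$.

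## 5. RELATED WORK

Wang et al. [2014] view NRW as a random walk on the line graph of $G$. They invoke the ergodic theorem in the form given by Meyn and Tweedie [2009] and Ribeiro and Towsley [2010]. Chen et al. [2016] analyze related graphlet estimators by enlarging the state to several consecutive steps, and they too quote the ergodic theorem. Uniform wedge sampling is studied by Seshadhri et al. [2013].

The quoted theorem carries the probabilistic work in these random walk analyses, so a comparison must include its proof. We know three elementary routes.

- *Regeneration* [Norris 1997, Section 1.10] uses recurrence, the strong Markov property, and the strong law for independent excursions. It then identifies the mean return times.
- *The Poisson equation* [Meyn and Tweedie 2009, Chapter 17] turns the sample sum into a martingale plus a bounded error. One must show that the equation is solvable and then prove a strong law for the martingale.
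- *Limit points* [Breiman 1960] give the shortest earlier route we know. A strong law for martingale differences shows that every limit point of the empirical distribution is stationary. Compactness and uniqueness of the stationary distribution, proved for instance by a maximum principle, finish the argument.

Each route combines a separate strong law with a structural result about the chain. The last steps of our proof are only those of the elementary strong law itself: a second moment bound, passage to the squares, and interpolation. The second moment bound comes from expanding two squares, and no structural result about the chain is needed. This economy depends on each wedge being available from both of its edges, so the argument is not a proof of the ergodic theorem for general chains.

Several ingredients are borrowed. Passing to the squares is Rajchman's classical device [Chung 1974, Section 5.1]. Quadratic potentials are standard in load balancing [Muthukrishnan et al. 1998], and quadratic functions of occupation variables occur in the study of self-repelling processes [Benaïm and Gauthier 2017]. Holroyd and Propp [2010, Proposition 13] analyze rotor walks with a potential that, like ours, adds a term for the current position to a function of the accumulated state.

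The closest earlier result in spirit is that of Cooper et al. [2009], who show that a walk always taking a least used edge crosses all edges equally often in the long run. The example in our remark is their rule applied to wedges. Ding and Anantharam [2026] prove almost sure discrepancy bounds for another self-avoiding sampling rule. We have not found the estimate of Lemma 1 in the literature.

## 6. CONCLUSIONS

On a finite connected simple graph with at least two edges, the consistency of the NRW estimator follows from the bound $\mathrm E[Q_n]\le 3n$. Treating ordered wedges as the moves of the walk removes the separate analysis of orientation, and the sum of squares replaces the ergodic theorem. The constants in the argument are crude, and we make no claim about practical sample sizes for NRW.

## Appendix

**LEMMA 1.** *For every $n\ge0$, $\mathrm E[Q_n]\le 3n$.*

*Proof.* Write $e=e_n$, $f=e_{n+1}$, and $w=w_{n+1}$. Step $n+1$ increases the count of $w$ by one and changes no other count. This count occurs in exactly two terms of $Q$, those indexed by $(e,w)$ and $(f,w)$.

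A sum of squared deviations is smallest when taken about the mean. We may therefore bound $Q_{n+1}$ from above by using the old means $\mu_n$ in place of $\mu_{n+1}$. Expanding the two changed squares gives

$$Q_{n+1}\le Q_n+2\bigl(c_n(w)-\mu_n(e)\bigr)+2\bigl(c_n(w)-\mu_n(f)\bigr)+2 .$$

Also,

$$2\mu_{n+1}(f)=2\mu_n(f)+\frac{2}{|W_f|}\le 2\mu_n(f)+1 .$$

Put $\Phi_n=Q_n+2\mu_n(e_n)$. Adding the two inequalities gives

$$\Phi_{n+1}\le\Phi_n+4\bigl(c_n(w)-\mu_n(e)\bigr)+3 .$$

Given the past, $w$ is uniform on $W_e$, so the middle term has mean zero. Since $\Phi_0=0$ and $Q_n\le\Phi_n$, we obtain $\mathrm E[Q_n]\le\mathrm E[\Phi_n]\le3n$. ∎

**LEMMA 2.** *Almost surely, $c_n(w)/n\to1/M$ for every wedge $w$.*

*Proof.* If two wedges share an edge $e$, both counts are within $\sqrt{Q_n}$ of $\mu_n(e)$, so they differ by at most $2\sqrt{Q_n}$. Since $G$ is connected, any two wedges are joined by a chain of distinct wedges in which consecutive ones share an edge. Thus any two counts differ by at most $2M\sqrt{Q_n}$. The average of the $M$ counts is $n/M$, so

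$$\left|\frac{c_n(w)}n-\frac1M\right|\le 2M\sqrt{\frac{Q_n}{n^2}} . \tag{2}$$

By Lemma 1,

$$\mathrm E\Bigl[\sum_{j\ge1}Q_{j^2}/j^4\Bigr]\le\sum_{j\ge1}3/j^2<\infty .$$

The random series is therefore almost surely finite, and its terms tend to zero. By (2), the claimed limit holds along $n=j^2$. For $j^2\le n<(j+1)^2$ we have $0\le c_n(w)-c_{j^2}(w)\le n-j^2\le 2j$, so it holds along all $n$. ∎

### A.1. Proof of Theorem 1

Let $C_n(u,v)$ be the number of times $[u,v]$ is output in the first $n$ steps. It is the sum of the counts of the $m(u,v)$ wedges with these ends. By Lemma 2, almost surely,

$$q_n(u,v):=\frac{C_n(u,v)}{n\,m(u,v)}\longrightarrow\frac1M\qquad\text{for all }[u,v]\in\mathbf S^{(2)} .$$

Grouping equal samples in (1) gives

$$\hat\omega_{k,n}=\frac{\sum_{[u,v]\in A_k}q_n(u,v)}{\sum_{[u,v]\in\mathbf S^{(2)}}q_n(u,v)}\longrightarrow\frac{|A_k|}{|\mathbf S^{(2)}|}=\omega_k^{(2)} .\qquad ∎$$

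### A.2. Proof of Theorem 2

Each wedge has two edges, so $\pi(e)=|W_e|/(2M)$ sums to one. For adjacent edges $e$ and $f$, the transition probability is $P(e,f)=2/|W_e|$. Hence $\pi(e)P(e,f)=1/M=\pi(f)P(f,e)$, and $\pi$ is stationary.

Let $L_n(e)$ count the occurrences of $e$ among $e_0,\dots,e_{n-1}$. A step uses a wedge in $W_e$ exactly when it enters or leaves $e$. So $\sum_{w\in W_e}c_n(w)$ differs from $2L_n(e)$ by at most one, and Lemma 2 gives $L_n(e)/n\to\pi(e)$ almost surely.

If $e_0$ is drawn from any stationary distribution $\nu$, then $\mathrm E[L_n(e)/n]=\nu(e)$ for all $n\ge1$. Bounded convergence gives $\nu=\pi$. ∎

### A.3. Proof of Theorem 3

For a nonempty set $A\subseteq\mathbf S^{(2)}$ and one sample $[u,v]$, define

$$Z_A=\frac{M}{|A|}\cdot\frac{\mathbf 1([u,v]\in A)}{m(u,v)} .$$

Then $\mathrm E[Z_A]=1$ and $0\le Z_A\le M/|A|$, so $\mathrm{Var}[Z_A]\le M/|A|-1$.

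Let $X$ and $Y$ be the averages of $Z_{A_k}$ and $Z_{\mathbf S^{(2)}}$ over the $n$ samples. Then $\hat\omega_{k,n}/\omega_k^{(2)}=X/Y$, which tends to $1$ almost surely by the strong law for bounded i.i.d. variables. Independence also gives

$$\mathrm E\bigl[(X-1)^2+(Y-1)^2\bigr]\le\frac1n\left(\frac{\bar m}{\omega_k^{(2)}}+\bar m-2\right).$$

By Markov's inequality, $(X-1)^2+(Y-1)^2\le\epsilon^2$ with at least the stated probability. On this event $|X-Y|\le\sqrt2\,\epsilon$ and $Y\ge1-\epsilon$, so $|X/Y-1|\le\sqrt2\,\epsilon/(1-\epsilon)$. ∎
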